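# The Exact Price of Debiasing the Stochastic SQP Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inequality constraints make the step of stochastic sequential quadratic programming (SSQP) a biased function of an unbiased gradient. We determine what it costs to remove this bias from a single step using fresh samples. Suppose the step may use $n$ gradient samples on average and must have bias at most $\delta$. If the batch size is drawn before the data are seen, the local minimax variance is $(K+o(1))\,n^{-1}\log(1/\delta)\log\log(1/\delta)$ as $\delta\to0$. The constant $K$ is given by a finite recursion over active sets, for every subproblem and any number of weakly active constraints. If the batch size may be a stopping time, the order drops to $\log(1/\delta)$. With one weakly active constraint, the factor $\log\log(1/\delta)$ is replaced by exactly $1/\sqrt{2\pi e}$. The lower bounds cover all estimators in each class, and the matching procedures need only slightly more than two moments.

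*Keywords:* stochastic SQP; step-direction bias; local minimax variance; multilevel Monte Carlo; sequential sampling

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\zeta)]\quad\text{s.t.}\quad c(x)=0,\quad \ell\le x\le u .$$

At an iterate $x_k$, the SQP step with relaxation parameter $\theta_k$ and Hessian model $B\succ0$ is $S(\nabla f(x_k))$, where

$$S(g)=\arg\min_{z\in\Omega}\Big\{g^\top z+\tfrac12z^\top Bz\Big\},\qquad \Omega=\{z:\theta_kc(x_k)+\nabla c(x_k)z=0,\ \ell\le x_k+z\le u\}.\tag{1}$$

Without the bounds, $S$ is affine and an unbiased gradient gives an unbiased step. With them, $S$ has kinks where the active set changes. Gao, Ng, Mahoney and Na [9] identify the resulting bias as a central obstacle to online inference. They illustrate it with the scalar step $S(g)=\mathrm{Proj}_{[0,u]}(-g)$ under Gaussian noise, and they overcome it with gradient momentum. Their optimality theorem assumes strict complementarity, which places the limiting gradient away from the kinks.

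Momentum reuses old samples and removes the bias only in the limit. It leaves open how hard the bias is to remove in the first place. We therefore ask: *with a fixed average number of fresh samples, what is the smallest variance of an SQP step whose bias is at most $\delta$, and how does it depend on the constraints that are about to become active?*

### 1.1 Backbone: postponing the choice of active set

Write $L=\log(1/\delta)$. A multilevel estimator recomputes the step at about $L$ resolutions. It splits the budget among them and, at a kink, incurs variance at each one. The total variance is then of order $L^2$.

We instead keep an affine surrogate of $S$ until the data refute it. With high probability the surrogate changes at most $d$ times, along an increasing chain of cells in gradient space. The best surrogates solve a recursion whose value is $K$.

Avoiding false refutations at all resolutions inflates each batch by a factor of order $\log L$. This inflation is unavoidable when batch sizes are preassigned. A sequential rule avoids it by abandoning most batches early. At a single kink, the best rule abandons a batch roughly when its mean falls within one standard error of the kink.

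For the scalar example of [9] with noise variance $\sigma^2$, the minimax variances near either kink are asymptotically

$$\frac{\sigma^2L\log L}{n}\quad\text{(preassigned)},\qquad\qquad \frac{\sigma^2L}{\sqrt{2\pi e}\,n}\quad\text{(sequential)}.$$

### 1.2 Related literature and contribution

Earlier SSQP methods control the bias with growing batches [7, 16]. Randomized multilevel estimators [4, 17] are exactly unbiased, with finite variance and mean cost, under smoothness conditions that fail at a kink. For general strongly convex minimizers, Asi et al. [1] obtain bias $\delta$ with a variance–cost product $O(L^2)$. Choudhary et al. [6] build an SQP-type method on unbiased steps. They show that their multilevel estimator can fail at a kink, and note that their example does not exclude other estimators. For fixed sample sizes, impossibility results appear in [12].

Data-dependent batch sizes are used in nested simulation [10]. The closest work we know is [20], of which we could consult only parts. It compares preassigned and adaptive sampling for nested expectations and reports matching upper and lower bounds at a kink in both models, crediting them to an earlier paper. It also studies when unbiased estimation with bounded variance and work is possible. We claim no priority for the orders of growth at a single scalar kink. Our contribution is the exact constants, including the constant for vector-valued steps with arbitrarily many intersecting kinks.

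Several ingredients are classical:

- The surrogates adapt Hodges' thresholding, and Theorem 1 uses a change of measure in the spirit of [5].
- The critical role of the boundary $|x|=\sqrt t$ goes back to [3, 19].
- Lemma 3 uses the special-function method of [8] and is related to the ratio inequalities of [14].
- The sequential procedure uses the method of images [15] and inverse binomial sampling [11].

### 1.3 Organization and notation

Section 2 defines $K$ and states the lower bounds. Sections 3 and 4 give matching procedures. Section 5 treats SSQP without momentum, and Section 6 concludes. Proofs are in the appendix.

Steps are measured in a fixed inner-product norm $\|\cdot\|$. Gradients are measured in $|v|=(v^\top\Sigma^{-1}v)^{1/2}$, where $\Sigma\succ0$ is the noise covariance. Distances, balls and orthogonality in gradient space refer to this norm, so the proofs take $\Sigma=I$. We write $\xi$ for a standard normal variable and $\varphi$ for its density, so that $\varphi(1)=1/\sqrt{2\pi e}$. Limits are taken as $\delta\to0$ with $n$ and all tuning parameters fixed. Constants $C$ and terms $o(1)$ are uniform over the noise laws considered.

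## 2 Preliminary and Minimax Lower Bounds

### 2.1 Cells and the debiasing constant

A *polyhedral complex* is a finite family of closed polyhedra, called cells, that contains every nonempty face of its members and in which any two intersecting members meet in a common face. The map (1) is continuous, and affine on each cell of a complex covering $\mathbb R^d$ [18]. The cells are

$$\{-Bz-v:\ z\in\Omega_1,\ v\text{ normal to }\Omega\text{ along }\Omega_2\},$$

for faces $\Omega_1\subseteq\Omega_2$ of $\Omega$. Our theorems use only this piecewise affine structure. They therefore also cover the primal–dual step when the linear independence constraint qualification (LICQ) holds on $\Omega$.

Fix $g_0$. Let $P_\star$ be the smallest cell containing it, and let $q$ be the codimension of $P_\star$. Under LICQ, $q$ is the number of weakly active bounds, that is, active bounds with zero multiplier.

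**Definition 1.** Set $K(P)=0$ for full-dimensional cells. For any other cell, set

$$K(P)=\min_{A}\ \max_{P'\supsetneq P}\Big\{4\sup_{y\in P'\setminus P}\frac{\|S(y)-A(y)\|^2}{\operatorname{dist}(y,\operatorname{aff}P)^2}+K(P')\Big\},\tag{2}$$

where $A$ ranges over affine maps that equal $S$ on $P$. Let $A_P$ be a minimizer, or the affine extension of $S|_P$ if $P$ is full-dimensional. The *debiasing constant* is $K=K(P_\star)$.

The minimum exists because the objective is finite, convex and coercive in $A$. One may read (2) as a game. The estimator announces a surrogate, nature moves to a larger cell, the estimator pays its squared prediction error, and play continues.

**Proposition 1.**

(a) If $q=1$ and $J_\pm$ are the Jacobians of $S$ on the two sides of $P_\star$, then $K=\operatorname{tr}\{(J_+-J_-)\Sigma(J_+-J_-)^\top\}$, in orthonormal coordinates for $\|\cdot\|$.

(b) For the primal step with $\Sigma=B$ and $\|z\|^2=z^\top Bz$, we have $K\le q$. Equality holds if $B$ is diagonal and there are no equality constraints.

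(c) If, near $g_0$ and in orthonormal coordinates, $S$ is the projection onto a planar wedge with apex $g_0$ whose opening angle has cosine $\varrho\in[-1/3,1/3]$, then $K=2-\varrho^2$.

Thus decoupled bounds contribute additively, while coupled bounds can be cheaper.

### 2.2 Local minimax lower bounds

Let $\mathcal G$ be a closed ball around $g_0$, of positive radius, that meets only cells containing $g_0$.

**Assumption 1.** The samples $G_1,G_2,\dots$ are i.i.d. with mean $g\in\mathcal G$, known covariance $\Sigma$, and $\mathbb E|G_1-g|^{2+\gamma}\le\Gamma$. Here $\gamma\in(0,1]$, and $\Gamma$ is large enough to admit Gaussian noise.

An *estimator* has access to auxiliary randomness. It draws $N\ge0$ samples, where $N$ is a stopping time, and returns a vector $T$, which need not lie in $\Omega$. It is *preassigned* if $N$ depends only on the auxiliary randomness, as in [1, 4, 17].

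Fix $n>0$ and define

$$V_{\rm seq}(\delta)=\inf\ \sup\ \mathbb E\|T-\mathbb ET\|^2 .$$

The supremum is over all laws in Assumption 1. The infimum is over estimators with $\mathbb EN\le n$ and $\|\mathbb ET-S(g)\|\le\delta$ under every such law. Define $V_{\rm pre}(\delta)$ in the same way for preassigned estimators.

**Theorem 1.** $\displaystyle\liminf_{\delta\to0}\frac{nV_{\rm pre}(\delta)}{L\log L}\ge K.$

**Theorem 2.** Suppose $q\ge1$, and let $\kappa$ be the largest $K(P)$ among cells of codimension one that contain $g_0$. Then $\displaystyle\liminf_{\delta\to0}\frac{nV_{\rm seq}(\delta)}{L}\ge\frac{\kappa}{\sqrt{2\pi e}}.$

Both proofs use only Gaussian noise. We have $\kappa>0$ unless $S$ is affine near $g_0$. Hence no exactly unbiased step has both bounded variance and bounded mean cost near a kink.

## 3 Debiasing with Preassigned Batch Sizes

### 3.1 Estimation procedure

The following levels are shared by both procedures. Given $\rho>1$ and $\eta\in(0,1/2]$, put

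$$a^2=2(1-\eta)^{-5}\log L,\qquad h_j=L^{-1/4}\rho^{-j},\qquad m_j=\lceil a^2/h_j^2\rceil,\qquad 0\le j\le J,$$

where $J$ is the first index with $h_J\le\delta/L$. Thus $J\sim L/\log\rho$.

Take two independent streams of samples. Let $\hat g_j$ be the mean of the first $m_j$ samples of the first stream. Let $\tilde g_j$ be the mean of the first $\lceil m_j/a\rceil$ samples of the second. From the first stream we select cells $P_j$ with $\operatorname{dist}(\hat g_j,P_j)\le h_j$, and form the corrections

$$D_j=(A_{P_j}-A_{P_{j-1}})(\tilde g_j),\qquad 1\le j\le J .$$

The base term $T_0$ is computed from separate samples. It equals $L^{3/4}A_{P_0}(\tilde g_0)$ with probability $L^{-3/4}$. Otherwise it is zero and draws no samples.

For the preassigned procedure, take $\rho=1+\eta$ and a small $\epsilon>0$. To *snap* at level $j$ is to choose a cell of least dimension among those with

$$\operatorname{dist}(\hat g_j,P)\le\epsilon^{1+\dim P}h_j .$$

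We snap at level $0$. At level $j\ge1$, we keep $P_j=P_{j-1}$ if $\operatorname{dist}(\hat g_j,P_{j-1})\le h_j$, and snap otherwise.

Before sampling, draw $I\in\{0,\dots,J\}$ with $\mathbb P(I\ge j)=\lambda h_j^2$ for $1\le j\le J$, where $\lambda=n/(2\rho a^2L)$. Return

$$T=T_0+\sum_{j=1}^{I}\frac{D_j}{\lambda h_j^2}.\tag{3}$$

### 3.2 Asymptotic optimality

**Theorem 3.** For every $q$, $\displaystyle\lim_{\delta\to0}\frac{nV_{\rm pre}(\delta)}{L\log L}=K.$ The estimator (3) comes arbitrarily close to this constant when $\eta$ and $\epsilon$ are small.

The procedure uses neither $g_0$ nor $\mathcal G$. A single estimator therefore approaches the local minimax constant at every $g_0$.

## 4 Debiasing with Sequential Batch Sizes

### 4.1 Estimation procedure

Use the levels of Section 3.1 with $\eta=1/2$ and $\rho\ge4$. List the cells in order of increasing dimension, and let $P_j$ be the first one within distance $h_j$ of $\hat g_j$. Fix $\epsilon\in(0,1/4]$ and put $\nu=\lceil\log L\rceil$.

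Each level has a *gate*, a cheap test of whether $D_j$ is worth computing. With probability $(\log L)^{-2}$ the gate passes without sampling. Otherwise it runs the following stages on fresh samples, stops at the first failure, and passes if nothing fails.

**Screening (only when $q=1$).** Let $s(\cdot)$ be the signed distance to $\operatorname{aff}P_\star$. Fix an integer $H$ and put $b_j=\lceil h_j^{-2}/H\rceil$. At step $t=1,\dots,H$, draw $b_j$ samples and let $Y_t$ be $\sqrt{b_j}$ times the value of $s$ at their mean. With $\bar Y_t=(Y_1+\dots+Y_t)/t$, survive the step with probability $\psi_t(\bar Y_t)/\tilde\psi_t(\bar Y_t)$, where

$$\psi_t(y)=\frac19\Big[y^2-y^4+\frac{6y^2-1}{t}-\frac3{t^2}\Big]_+,\qquad \tilde\psi_1=1,\qquad \tilde\psi_t(y)=\mathbb E\,\psi_{t-1}\Big(y+\frac{\xi}{\sqrt{t(t-1)}}\Big).$$

**Confirmation.** In round $i=1,\dots,\nu$, draw $\lceil128\,d\,i^2/(\epsilon h_j^2)\rceil$ samples. Survive the round if the distance from their mean to some cell lies in $(h_j/4,\,3\rho h_j]$.

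The estimator selects level $j\in\{1,\dots,J\}$ with probability $\lambda h_j^2$, and no level with the remaining probability. The value $\lambda\asymp1/L$ is specified in the proof. The estimator then runs the gate of the selected level. If the gate passes, it computes $P_{j-1}$, $P_j$ and $D_j$ from fresh samples. If also $P_j\ne P_{j-1}$, it runs independent copies of the gate until $\nu$ of them pass. With $R$ the number of copies used, it returns

$$T=T_0+\frac{R}{\nu}\cdot\frac{D_j}{\lambda h_j^2}.\tag{4}$$

In every other case it returns $T_0$. The ratio $R/\nu$ is exactly unbiased for the reciprocal of the passing probability, so the gate introduces no bias under any noise law.

### 4.2 Asymptotic optimality

**Theorem 4.** For every $q$, $V_{\rm seq}(\delta)=O(L)$. If $q=1$, then

$$\lim_{\delta\to0}\frac{nV_{\rm seq}(\delta)}{L}=\frac{K}{\sqrt{2\pi e}} .$$

Together with Theorem 2, this gives $V_{\rm seq}(\delta)\asymp L$ whenever $S$ is not affine near $g_0$.

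## 5 SSQP without Momentum

Let $F(x;\zeta)=\frac12x^\top Bx+\zeta^\top x$, let $c$ be affine, and let $\zeta$ satisfy Assumption 1. Define $S$ by the minimization in (1), taken over the feasible set of the problem. The solution is $x^\star=S(\mathbb E\zeta)$, and the exact SQP step at $x_i$ is $x^\star-x_i$.

Run SSQP with the stepsize $1/(i+1)$ of the optimality result in [9]. Estimate each step by $T^{(i)}-x_i$, where the $T^{(i)}$ are independent copies of an estimator with $\mathbb EN\le n$. The estimator may depend on the horizon $k$.

**Corollary 1.** Suppose $K>0$. As $k\to\infty$, the smallest worst-case value of $\mathbb E\|x_k-x^\star\|^2$ is asymptotic to

$$\frac{K\log k\,\log\log k}{2nk}\quad\text{(preassigned, any }q),\qquad\qquad\frac{K\log k}{2\sqrt{2\pi e}\,nk}\quad\text{(sequential, }q=1).$$

Near a weakly active constraint, no such independent debiasing of the steps gives a uniform $\sqrt k$ rate. Methods that carry gradient information between iterations, such as momentum, lie outside this class.

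## 6 Conclusion and Future Work

We found the exact asymptotic price of a nearly unbiased SQP step for every subproblem under preassigned sampling, and at a single weakly active constraint under sequential sampling. For sequential sampling with $q\ge2$ we obtained only the order, and the constant remains open.

The results count gradient samples, not arithmetic. Evaluating (2) may involve exponentially many cells, and we make no claim about performance at moderate $\delta$. Efficient implementations are a natural next step.

# Appendix

## A Preparation Lemmas

**Lemma 1 (Hoffman [13]).** Two polyhedra $P,P'$ either lie at positive distance, or intersect and satisfy $\operatorname{dist}(y,P\cap P')\le C\{\operatorname{dist}(y,P)+\operatorname{dist}(y,P')\}$ for all $y$.

**Lemma 2 (Bikelis [2]).** Let $X_i$ be i.i.d. with mean $0$, variance $1$ and $\mathbb E|X_i|^{2+\gamma}\le\Gamma$. Then, for all $m$ and $x$,

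$$\Big|\mathbb P\Big(m^{-1/2}\sum_{i\le m}X_i\le x\Big)-\mathbb P(\xi\le x)\Big|\le C\,\Gamma\, m^{-\gamma/2}(1+|x|)^{-2-\gamma}.$$

**Lemma 3.** Let $U$ be the even function that vanishes on $[-1,1]$ and satisfies

$$U(z)=(z-1)^2+\int_1^z(z-y)^2e^{(y^2-1)/2}\,dy,\qquad z\ge1 .$$

Then $U(z)\sim2e^{-1/2}z^{-3}e^{z^2/2}$ as $z\to\infty$. If $X$ is a standard Brownian motion in some filtration and $N$ is an integer-valued stopping time, then

$$\mathbb E[N\,U(X_N/\sqrt N);\,N\ge1]\le\mathbb EN .$$

*Proof.* For $z>1$ we have $U'''=2e^{(z^2-1)/2}$, and the asymptotics follow by l'Hôpital's rule. In particular, $\mathbb EU(\xi)<\infty$.

On $z>1$, the function $U''-zU'+2U$ has second derivative $U''''-zU'''=0$. At $z=1+$ its value is $2$ and its derivative is $0$. It therefore equals $2$ throughout $z>1$.

Since $U'$ is locally Lipschitz on $\mathbb R$, Itô's formula applies to $U(X_t/\sqrt t)$. It shows that

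$$t\,U(X_t/\sqrt t)-\int_{t_0}^t\mathbf 1\{|X_r|>\sqrt r\}\,dr$$

is a local martingale on $t\ge t_0>0$. For $t_0<1$, stop it at $N\vee t_0$. Localization and Fatou's lemma bound the expectation in the statement by $t_0\mathbb EU(\xi)+\mathbb EN$. Let $t_0\to0$. ∎

For the levels of Section 3.1, define

$$Z_j=\frac{|\hat g_j-g|}{h_j},\qquad W=\sum_{j=0}^JZ_j^2\,\mathbf 1\{Z_j>1-\eta\},\qquad r_j^2=\frac{\mathbb E[\|D_j\|^2\mid\text{first stream}]}{h_j^2}.$$

Call a level $j\ge1$ *critical* if $\eta h_j<\operatorname{dist}(g,P)\le2\rho h_j$ for some cell $P$. There are at most $C$ critical levels.

**Lemma 4.** For both selection rules and all small $\delta$:

(a) $\mathbb EW\le C(L^{-\eta}+L^{-\gamma/4})$, and hence $\mathbb P(W>0)=o(1)$.

(b) $\|\mathbb ET_0+\sum_j\mathbb ED_j-S(g)\|\le\delta$. The term $T_0$ has mean cost $o(1)$ and second moment $o(L)$.

(c) $\sum_{j\text{ noncritical}}\big(r_j^2+\mathbf 1\{P_j\ne P_{j-1}\}\big)\le CW$ and $\sum_jr_j^2\le C(1+W)$.

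*Proof.* (a) Choose finitely many unit vectors $v$ such that $\max_vv^\top y\ge(1-\eta)|y|$ for all $y$. Applying Lemma 2 to each gives

$$\mathbb P(Z_j>z)\le C\big(e^{-(1-\eta)^2a^2z^2/2}+m_j^{-\gamma/2}z^{-2-\gamma}\big).$$

Integrating, $\mathbb E[Z_j^2;Z_j>1-\eta]\le C(L^{-1-\eta}+m_j^{-\gamma/2})$. Now sum over $j$, using $J\le CL$ and $m_j\ge L^{1/2}\rho^{2j}$.

(b) The map $A_P-S$ is Lipschitz and vanishes on $P$. Hence

$$\|A_{P_j}(g)-S(g)\|\le C\operatorname{dist}(g,P_j)\le Ch_j(1+Z_j).\tag{5}$$

The two streams are independent, so the means telescope to $\mathbb EA_{P_J}(g)$. Since $\mathbb EZ_j^2\le d/a^2$, the bias is at most $Ch_J\le\delta$. The mean cost of $T_0$ is $O(L^{-1/4}\log L)$, and its second moment is $O(L^{3/4})$.

(c) We have $r_j=0$ if $P_j=P_{j-1}$. In general, $\mathbb E|\tilde g_j-g|^2\le dh_j^2/a$ and (5) give

$$r_j\le\|(A_{P_j}-A_{P_{j-1}})(g)\|/h_j+Ca^{-1/2}\le C(1+Z_{j-1}+Z_j).\tag{6}$$

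Suppose $j$ is noncritical and $Z_{j-1},Z_j\le1-\eta$. For both $i=j-1$ and $i=j$, the cells within $h_i$ of $\hat g_i$ are then exactly those within $\eta h_j$ of $g$. Both rules therefore give $P_j=P_{j-1}$. Together with (6), this proves (c). ∎

**Lemma 5.** The ratios $\psi_t/\tilde\psi_t$ are continuous and take values in $[0,1]$. If the $Y_t$ are i.i.d. normal with mean $\mu$ and variance $1$, the probability $\omega_t(\mu)$ of surviving $t$ screening steps satisfies

$$9\,\omega_t(\mu)\ge\mu^2-\mu^4,\qquad\qquad 9\,\omega_t(0)\le2\varphi(1)/t+6/t^2 .$$

*Proof.* Let $p_t$ be the polynomial in brackets in the definition of $\psi_t$. Its maximum is $1/4+2/t+6/t^2\in(0,9)$. Thus $\psi_1\le1$, and each $\tilde\psi_t$ is positive and continuous. Gaussian moments give

$$\mathbb E\,p_{t-1}\big(y+\xi/\sqrt{t(t-1)}\big)=p_t(y),\qquad \mathbb E\,p_t(\mu+\xi/\sqrt t)=\mu^2-\mu^4 .$$

The first identity and Jensen's inequality yield $\tilde\psi_t\ge\psi_t$.

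Given $\bar Y_t$, the variable $\bar Y_{t-1}$ is normal with mean $\bar Y_t$ and variance $1/(t(t-1))$. Given $\bar Y_{t-1}$, survival of the first $t-1$ steps is independent of $\bar Y_t$. By induction, the probability of surviving $t$ steps given $\bar Y_t$ is $\psi_t(\bar Y_t)$.

Thus $9\omega_t(\mu)=\mathbb E[p_t(\mu+\xi/\sqrt t)]_+$, and the second identity gives the lower bound. For the upper bound, use $p_t(\xi/\sqrt t)\le(\xi^2-1)/t+6\xi^2/t^2$ and $\mathbb E(\xi^2-1)_+=2\varphi(1)$. ∎

## B Proofs of Main Results

### B.1 Proof of Proposition 1

(a) On the two cells adjacent to $P_\star$, write $S=A^0+\frac12w|s|$, where $A^0$ is affine and $s$ is the signed distance to $\operatorname{aff}P_\star$. The admissible maps are $A^0+bs$. The objective $4\max_\pm\|w/2\pm b\|^2$ is uniquely minimized at $b=0$. Hence $A_{P_\star}=A^0$ and $K=\|w\|^2$. Finally, $J_+-J_-=w\nabla s^\top$ and $\nabla s^\top\Sigma\nabla s=1$.

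(b) In the coordinates $-B^{-1/2}g$ and $B^{1/2}z$, both norms are Euclidean and $S$ is the projection onto a polyhedron. Its Jacobians are orthogonal projectors, so $2S-\mathrm{Id}$ agrees on each cell $P$ with an affine isometry $O_P$.

Let $\Pi_P$ be the projection onto $\operatorname{aff}P$, and take $A=(\mathrm{Id}+O_P\circ\Pi_P)/2$. For $y\in P'\supsetneq P$,

$$2\|S(y)-A(y)\|=\|O_{P'}(y)-O_{P'}(\Pi_Py)\|=\operatorname{dist}(y,\operatorname{aff}P).$$

Induction gives $K(P)\le\operatorname{codim}P$.

In the diagonal case, $S$ clips each coordinate. Moving one weakly active coordinate in either direction lowers the codimension by one. As in (a), one of the two directions costs at least $1$. Equality follows by induction.

(c) Put the apex at $0$ and write $A=(\mathrm{Id}+M)/2$. Let $O_\pm$ be the reflections in the two edges of the wedge. The four rays of the complex form two orthonormal bases, on which $2S-\mathrm{Id}$ equals $O_+$ and $O_-$ respectively. Each ray has $K(\cdot)=1$ by (a). The average over the rays of the first term in (2) is

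$$\tfrac14\big(\|O_+-M\|_F^2+\|O_--M\|_F^2\big)\ge\tfrac18\|O_+-O_-\|_F^2=1-\varrho^2 .$$

Hence $K\ge2-\varrho^2$. Now take $M=(O_++O_-)/2$, which has operator norm $|\varrho|$. Each ray then costs exactly $1-\varrho^2$. Each two-dimensional cell costs at most $(1+|\varrho|)^2\le2-\varrho^2$. ∎

### B.2 Proof of Theorem 1

Take Gaussian noise, and write $\mathbb E_g$ for expectation when the mean is $g$. Translate so that $g_0=0$ and $S(0)=0$. All points used below tend to $0$, so we may replace the cells containing $0$ by their tangent cones. This does not change (2). Then $P_\star$ is a subspace and each $A_P$ is linear.

Let $Q=\sup_{g\in\mathcal G}\mathbb E_g\|T\|^2$, which exceeds the worst-case variance by at most $O(1)$. It suffices to consider admissible estimators along a sequence $\delta\to0$ with $Q=O(L\log L)$. Fix $\eta\in(0,1/4)$. In this proof only, put $a^2=2(1-2\eta)\log L$.

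**Step 1: choice of scales.** For $h>0$, define the events

$$\mathcal W_h=\{L^{-2}\le Nh^2\le L^2\},\qquad\mathcal E_h=\{a^2\le Nh^2\le L^2\}.$$

Their probabilities do not depend on $g$. Measure sets of scales by $dh/h$. We have

$$\int_0^\infty\frac{2a^2}{h^2}\,\mathbb P(Nh^2\ge a^2)\,\frac{dh}h=\mathbb EN\le n .$$

By Markov's inequality, the set $\mathcal H$ of $h\in[\delta L,1]$ satisfying

$$\mathbb P(\mathcal E_h)\le\frac{(1+2\eta)\,nh^2}{2La^2}\tag{7}$$

has measure at least $L-\log L-L/(1+2\eta)\ge\eta L$. Split it into $2d$ consecutive parts $\mathcal H_1,\dots,\mathcal H_{2d}$ of equal measure, starting from the largest scales. Any choices $h_k\in\mathcal H_{2k}$ satisfy

$$h_1\le e^{-\eta L/(2d)},\qquad h_{k+1}\le e^{-\eta L/(2d)}h_k .\tag{8}$$

Call $h$ *good for $g$* if

$$\mathbb E_g[\|T\|^2;\mathcal W_h]\le(\log L)^3,\qquad\mathbb E[N;\mathcal W_h]\le(\log L)^2/L .$$

Since $\int\mathbf 1_{\mathcal W_h}\,dh/h\le2\log L$, the scales that are not good for a given $g$ have measure $O(L/\log L)$. So every $\mathcal H_{2k}$ contains a good scale for each $g$.

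**Step 2: the event $\mathcal E_h$ carries the nonlinearity.** We claim that if $h\in\mathcal H$ is good for $g$, there is a matrix $M$ such that

$$\mathbb E_{g+hv}[T;\mathcal E_h]=S(g+hv)-S(g)-hMv+o(h),\tag{9}$$

uniformly over unit vectors $v$ with $g+hv\in\mathcal G$.

Let $X=\sum_{i\le N}(G_i-g)$, and let $\Lambda=\exp(hv^\top X-Nh^2/2)$ be the likelihood ratio. Set $M=\mathbb E_g[TX^\top;Nh^2<1]$. Since $\delta\le h/L$,

$$S(g+hv)-S(g)=\mathbb E_{g+hv}T-\mathbb E_gT+o(h).$$

We split the right side according to $Nh^2$ and apply Cauchy–Schwarz on each range.

- *The range $Nh^2<1$.* It contributes $hMv$ plus $\mathbb E_g[T(\Lambda-1-hv^\top X);Nh^2<1]$. On this range,
$$\mathbb E_g[(\Lambda-1-hv^\top X)^2\mid N]=e^{Nh^2}-1-Nh^2\le N^2h^4 .$$
The remainder is therefore at most $h\sqrt{Qn}/L$ on $\{Nh^2<L^{-2}\}$, and at most $h\sqrt{(\log L)^5/L}$ on the rest of the range.

- *The range $1\le Nh^2\le L^2$, under $g$.* It has probability at most $h^2(\log L)^2/L$. Its contribution is at most $h\sqrt{(\log L)^5/L}$.

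- *The range $1\le Nh^2<a^2$, under $g+hv$.* Where $\Lambda\le L^{1-\eta}$, change measure to $g$ and use $\Lambda^2\le L^{1-\eta}\Lambda$. This gives the bound $h\sqrt{(\log L)^5L^{-\eta}}$. Under $g+hv$ and given $N$, the variable $\log\Lambda$ is normal with mean $Nh^2/2$ and variance $Nh^2$. Hence $\Lambda>L^{1-\eta}$ has conditional probability at most $L^{-\eta^2/4}$. That part contributes at most $h\sqrt{Q(\log L)^2L^{-1-\eta^2/4}}$.

- *The range $Nh^2>L^2$.* It has probability at most $nh^2/L^2$. It contributes at most $h\sqrt{Qn}/L$ under either law.

All these bounds are $o(h)$. The only remaining term is $\mathbb E_{g+hv}[T;\mathcal E_h]$, which proves (9).

**Step 3: playing the game.** For a cell $P$ that is not full-dimensional, consider the pairs $(P',v)$ with $P'\supsetneq P$ and

$$v=\frac{y-\Pi_Py}{|y-\Pi_Py|},\qquad y\in\operatorname{ri}P'.$$

Apply (2) to $A=A_P\Pi_P+M(\mathrm{Id}-\Pi_P)$. For every $M$, some pair satisfies

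$$4\|(A_{P'}-M)v\|^2+K(P')>K(P)-\eta .\tag{10}$$

A fixed finite set of pairs suffices for all $M$. Indeed, each pair violates (10) on a closed set of restrictions $M|_{P^\perp}$, and these sets have empty intersection. Finitely many $v$ span $P^\perp$, and the corresponding sets have compact intersection. Hence some finite subfamily has empty intersection.

Start from $g^0=0$ and $P^0=P_\star$. While $P^{k-1}$ is not full-dimensional, choose $h_k\in\mathcal H_{2k}$ good for $g^{k-1}$, and let $M_k$ be the matrix in (9). Choose $(P^k,v_k)$ from the finite set so that (10) holds, and put $g^k=g^{k-1}+h_kv_k$.

By induction, $P^k$ contains a relative ball of radius $h_k/C$ around $g^k$. To see this, write

$$g^k=(g^{k-1}-t\,\Pi_{P^{k-1}}y)+ty,\qquad t\asymp h_k .$$

The first term lies in $P^{k-1}$, by (8) and the induction hypothesis, or because $P^0$ is a subspace. The point $y$ lies in the relative interior of the convex cone $P^k\supset P^{k-1}$, which gives the ball. Consequently, (9) reads

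$$\mathbb E_{g^k}[T;\mathcal E_{h_k}]=h_k(A_{P^k}-M_k)v_k+o(h_k).\tag{11}$$

**Step 4: adding the variances.** The construction ends at some $g^*$ after at most $d$ rounds. By (8), $|g^*-g^k|\le2e^{-\eta L/(2d)}h_k$. Cauchy–Schwarz shows that replacing $g^k$ by $g^*$ changes the left side of (11) by at most

$$\big(Q\,\mathbb E[e^{N|g^*-g^k|^2}-1;\mathcal E_{h_k}]\big)^{1/2}\le\sqrt{2Qn}\,|g^*-g^k|=o(h_k).$$

The events $\mathcal E_{h_k}$ are disjoint by (8). Apply Cauchy–Schwarz on each, use (7), and sum (10):

$$Q\ge\sum_k\mathbb E_{g^*}[\|T\|^2;\mathcal E_{h_k}]\ge\frac{2La^2}{(1+2\eta)n}\Big(\frac{K-d\eta}4-o(1)\Big).$$

Letting $\eta\to0$ completes the proof. ∎

### B.3 Proof of Theorem 2

Assume $\kappa>0$. Choose $g_1$ in the interior of $\mathcal G$ and in the relative interior of a codimension-one cell attaining $\kappa$. Let $v$ be the unit normal of that cell and $w$ its jump vector from B.1, so that $\|w\|^2=\kappa$.

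For $|s|\le r$, with $r$ small, let $\mathbb E_s$ refer to Gaussian samples with mean $g_1+sv$. Put

$$T'=\langle w,T\rangle/\|w\|,\qquad Q=\sup_s\mathbb E_sT'^2,\qquad X_t=\sum_{i\le t}v^\top(G_i-g_1).$$

The likelihood ratios of $s$ and $-s$ against $0$ sum to $\Lambda_s=2\cosh(sX_N)e^{-s^2N/2}$. For $0<s\le r$, the bias constraint gives

$$\mathbb E_0[T'(\Lambda_s-2)]\ge\sqrt\kappa\,s-4\delta .$$

Fix $m\ge1$ and let $\tau(\mu)=m\min(\mu,1/\mu)$, so that $\int_0^\infty\tau(\mu)\,d\mu/\mu=2m$. Integrate the last display against $s^{-2}ds$ over $[\delta,r]$. Cauchy–Schwarz with the weight $\Lambda_s+\tau(s\sqrt N)$ yields

$$\big(\sqrt\kappa\log(r/\delta)-4\big)^2\le2Q\{\log(r/\delta)+m\}\cdot\mathbb E_0[N\Psi_m(X_N/\sqrt N);N\ge1].\tag{12}$$

Here

$$\Psi_m(z)=\int_0^\infty\frac{(\Lambda-2)^2}{\Lambda+\tau(\mu)}\,\frac{d\mu}{\mu^3},\qquad\Lambda=2\cosh(\mu z)e^{-\mu^2/2}.$$

For $\mu\le1$ use $|\Lambda-2|\le2\mu^2\cosh z$. For $\mu\ge1$ use $(\Lambda-2)^2\le\Lambda^2+4$. Together these give

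$$\Psi_m(z)\le\frac{8\cosh^2z}m+\int_1^\infty\min\Big(\Lambda,\frac{\mu\Lambda^2}m\Big)\frac{d\mu}{\mu^3}.$$

As $|z|\to\infty$,

$$\int_1^\infty\Lambda\,\mu^{-3}d\mu\sim\sqrt{2\pi}\,|z|^{-3}e^{z^2/2}\sim\tfrac12\sqrt{2\pi e}\;U(z),$$

and $\cosh^2z=o(U(z))$. On any bounded set of $z$, we have $\Psi_m\to0$ uniformly as $m\to\infty$, because $\Lambda\le2e^{z^2/2}$. Hence, for each $\eta>0$, some $m$ satisfies

$$\Psi_m\le\eta+\tfrac12(1+\eta)\sqrt{2\pi e}\;U\quad\text{on }\mathbb R .$$

Realize the centered samples as increments of a $d$-dimensional Brownian motion, with the auxiliary randomness revealed at time zero. By Lemma 3, the expectation in (12) is at most $n\{\eta+\frac12(1+\eta)\sqrt{2\pi e}\}$. Since $Q$ exceeds the worst-case variance by at most $O(1)$, the theorem follows by letting $\delta\to0$ and then $\eta\to0$. ∎

### B.4 Proof of Theorem 3

By Theorem 1, only the upper bound is needed. Lemma 4(b) bounds the bias of (3). Since $1-\rho^{-2}\le2\log\rho$, its mean cost is

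$$(1+o(1))\,a^2\lambda\{1+(J-1)(1-\rho^{-2})\}+o(1)\le n/\rho+o(1)\le n .$$

Expanding the square and applying conditional Cauchy–Schwarz gives

$$\mathbb E\|T-T_0\|^2=\sum_{i,j}\frac{\mathbb E\langle D_i,D_j\rangle}{\lambda h_{i\wedge j}^2}\le\frac{\mathbb E\,\Xi}{\lambda},\qquad\Xi=\sum_{i,j}\rho^{-|i-j|}r_ir_j .$$

Let $\mathcal A$ be the event that $W=0$, that $Z_0\le\epsilon^{d+2}$, and that $Z_{j-1},Z_j\le\epsilon^{d+2}$ for every critical $j$. Lemma 4(a) and Chebyshev's inequality give $\mathbb P(\mathcal A)\to1$. Lemma 4(c) gives $\Xi\le C(1+W)$, so $\mathbb E[\Xi;\mathcal A^c]=o(1)$.

On $\mathcal A$, the cell changes only at critical levels. Suppose a cell $P$ of dimension $k$ is chosen at level $i$ and is next replaced, at level $j$, by $P'$. The snapping rule at level $i$ gives

$$\operatorname{dist}(g,P)\le2\epsilon^{k+1}h_i,\qquad\operatorname{dist}(g,P'')\ge\tfrac12\epsilon^kh_i\quad\text{whenever }\dim P''<k.\tag{13}$$

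The cell $P$ is held at level $j-1$ and dropped at level $j$, so

$$\tfrac12h_j\le\operatorname{dist}(g,P)\le(1+\epsilon)\rho h_j,\qquad\operatorname{dist}(g,P')\le2\epsilon h_j.\tag{14}$$

In particular, $h_j\le4\epsilon^{k+1}h_i$.

Below, $C_0$ denotes constants that do not depend on $\epsilon$. Since $h_0\to0$, Lemma 1 shows that $P\cap P'$ is a cell within $C_0\epsilon^{k+1}h_i$ of $g$. For small $\epsilon$, (13) forces it to have dimension $k$. It is a face of $P$, so it equals $P$. Hence $P\subsetneq P'$.

Let $y$ be the point of $P'$ nearest to $g$. By (2),

$$\|(A_{P'}-A_P)(y)\|\le\tfrac12\sqrt{K(P)-K(P')}\,\operatorname{dist}(y,\operatorname{aff}P).$$

Combining this with (6) and (14),

$$r_j\le\tfrac12\rho\sqrt{K(P)-K(P')}+C_0\epsilon+o(1).$$

There are at most $d$ changes, and any two change levels $i\ne j$ satisfy $\rho^{-|i-j|}\le4\epsilon$. The cell $P_0$ lies within $o(1)$ of $\mathcal G$, so it contains $P_\star$ and $K(P_0)\le K$. The differences $K(P)-K(P')$ telescope, giving $\Xi\le\rho^2K/4+C_0\epsilon+o(1)$ on $\mathcal A$.

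The variance of $T$ is therefore at most

$$\frac{4\rho\,L\log L}{(1-\eta)^5\,n}\Big(\frac{\rho^2K}4+C_0\epsilon+o(1)\Big).$$

Let $\epsilon\to0$ and then $\eta\to0$. ∎

### B.5 Proof of Theorem 4

**Step 1: general bounds.** Let $\pi_j\ge(\log L)^{-2}$ be the passing probability of gate $j$. Write its mean cost as $\chi_jh_j^{-2}$, and note that $\chi_j\le C\nu^3$. The negative binomial variable $R$ satisfies

$$\mathbb E(R/\nu)=1/\pi_j,\qquad\mathbb E(R/\nu)^2\le(1+1/\nu)/\pi_j^2 .$$

Thus $\mathbb ET=\mathbb ET_0+\sum_j\mathbb ED_j$, and the bias is at most $\delta$ by Lemma 4(b).

In confirmation round $i$, the batch mean is farther than $h_j/8$ from $g$ with probability at most $\epsilon/(2i^2)$. At a critical level, confirmation therefore succeeds with probability at least $1-\epsilon$.

Call $j$ *remote* if no cell has distance from $g$ in $(h_j/8,\,4\rho h_j]$. All but $C$ levels are remote. At a remote level, each round is survived with probability at most $1/8$. Confirmation then succeeds with probability at most $8^{-\nu}$, and its mean cost is at most $C_\epsilon h_j^{-2}$. Here $C_\epsilon$ depends only on $d$ and $\epsilon$. In particular, $a^2\sum_j\pi_j=o(L)$.

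Lemma 4 gives $\sum_j\mathbb P(P_j\ne P_{j-1})\le C$. For $\lambda\asymp1/L$, Wald's identity now yields

$$\mathbb EN\le o(1)+\lambda\sum_j\big\{\chi_j+3a^2\pi_j+\nu\chi_j\mathbb P(P_j\ne P_{j-1})\big\}=\lambda\sum_j\chi_j+o(1).\tag{15}$$

The noncritical levels contribute at most $C\lambda^{-1}(\log L)^2\,\mathbb EW=o(L)$ to the second moment. Hence

$$\mathbb E\|T-\mathbb ET\|^2\le(1+o(1))\sum_{j\text{ critical}}\frac{\mathbb E\|D_j\|^2}{\lambda h_j^2\pi_j}+o(L).\tag{16}$$

**Step 2: arbitrary $q$.** Omit screening, and take $\rho=4$ and $\epsilon=1/4$. Then $\sum_j\chi_j\le C_1L$ for some $C_1$. Choose $\lambda=n/(2C_1L)$, so that $\mathbb EN\le n$ by (15). At each of the boundedly many critical levels, $\pi_j\ge3/4$ and $\mathbb E\|D_j\|^2\le Ch_j^2$. Thus (16) is $O(L)$.

**Step 3: cost when $q=1$.** Use screening, with $H$ large and $\rho=\epsilon\sqrt H/2$. Write $s=s(g)$ and $\mu_j=s\sqrt{b_j}$.

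We have $b_j\ge L^{1/2}/H\to\infty$. By Lemma 2, $(Y_t-\mu_j)_{t\le H}$ converges in law to a standard Gaussian vector, uniformly over levels and noise laws. The survival ratios are bounded and continuous. So the probability of surviving $t$ steps is $\omega_t(\mu_j)+o(1)$, uniformly for bounded $\mu_j$. If $|\mu_j|\ge\log L$, the first step is survived with probability $o(1)$, since $\psi_1$ vanishes outside $[-3,3]$.

All but $O(\log\log L)$ levels are remote and have either $|\mu_j|\le1/\log L$ or $|\mu_j|\ge\log L$. For these levels, Lemma 5 gives

$$H\chi_j\le1+\sum_{t<H}\omega_t(0)+C_\epsilon H\omega_H(0)+o(1)\le\frac{2\varphi(1)}9\log H+C_\epsilon',$$

where $C_\epsilon'$ does not depend on $H$. The other levels contribute $o(L)$ to $\sum_j\chi_j$.

Recall that $J\sim L/\log\rho$ and $\log\rho=\frac12\log H+\log(\epsilon/2)$. We may therefore fix $H$ so large that, for all small $\delta$,

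$$\sum_j\chi_j\le(1+\epsilon)\frac{4\varphi(1)L}{9H}.$$

By (15), the budget is met with

$$\lambda=\frac{9Hn}{4(1+2\epsilon)\varphi(1)L}.$$

**Step 4: variance when $q=1$.** Near $\mathcal G$, the complex consists of a hyperplane and its two sides. A critical level therefore has $h_j/2<|s|\le2\rho h_j$, and

$$\mu_j^2=(1+o(1))\frac{s^2}{Hh_j^2}\in\Big[\frac1{4H},\ \epsilon^2+o(1)\Big].$$

Lemma 5 and the confirmation bound give

$$\pi_j\ge(1-\epsilon)\frac{\mu_j^2-\mu_j^4}9-o(1)\ge\frac{(1-3\epsilon)\,s^2}{9Hh_j^2}.$$

To bound $\sum_j\mathbb E\|D_j\|^2$ over critical levels, realize all $D_j$ on one pair of streams. On $\{W=0\}$ we have $Z_j\le1/2$ for all $j$. If $P_j\ne P_\star$, then $P_j$ is the side containing $g$, and $|s|>h_j/2\ge2h_{j+1}$. It follows that $P_{j+1}=P_j$.

Thus the cell changes at most once, from $P_\star$ to one side. At that level, $D_j=\pm\frac12w\,s(\tilde g_j)$ with $\|w\|^2=K$. At a critical level we also have $\mathbb Es(\tilde g_j)^2=(1+o(1))s^2$. The event $\{W>0\}$ contributes $o(s^2)$ by Lemma 4. Therefore

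$$\sum_{j\text{ critical}}\mathbb E\|D_j\|^2\le(K/4+o(1))\,s^2 .$$

Substituting in (16) bounds the variance by

$$\frac{1+2\epsilon}{1-3\epsilon}\cdot\frac{\varphi(1)KL}n+o(L).$$

Let $\epsilon\to0$. Theorem 2, with $\kappa=K$, gives the matching lower bound. ∎

### B.6 Proof of Corollary 1

The update gives $x_k=k^{-1}\sum_{i<k}T^{(i)}$, so

$$\mathbb E\|x_k-x^\star\|^2=\|\mathbb ET-x^\star\|^2+k^{-1}\mathbb E\|T-\mathbb ET\|^2 .$$

For the upper bounds, apply Theorems 3 and 4 with $\delta=k^{-1/2}$.

For the lower bounds, we may assume the worst-case error is at most $(\log k)^2/k$. The bias is then at most $\delta=k^{-1/2}\log k$, so the worst-case error is at least $V_{\rm pre}(\delta)/k$ or $V_{\rm seq}(\delta)/k$, respectively. For both choices of $\delta$, we have $L\sim\frac12\log k$. ∎
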